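\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rmax}{r_{\max}}

\title{Zero-Sum Stochastic Stackelberg Games: A Proof by Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Goktas, Zhao, and Greenwald on zero-sum stochastic
Stackelberg games says that recursive Stackelberg equilibria (recSE) exist, that
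they share one value function, and that value iteration converges to it. We give
a short proof that invokes no fixed point theorem. Following Knaster and Tarski,
we define the value as the pointwise infimum of the functions that the Bellman
operator does not increase. One inequality then gives the Bellman equation, the
rate of convergence, and a description of all recSE. The argument uses neither
continuity nor compactness. Existence requires the minimum and maximum in the
Bellman operator to be attained, which the original paper presupposes. We show
that this premise cannot be dropped, and we derive it from conditions on the
primitives.
\end{abstract}

In a \textbf{min-max Stackelberg game}
$\min_{x\in\cX}\max_{y\in\cY:\,g(x,y)\ge0}f(x,y)$, an \textbf{outer player} commits
to $x$, and an \textbf{inner player} replies with a $y$ that $x$ leaves feasible. A
\textbf{zero-sum stochastic Stackelberg game} strings such games together: the
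actions taken at one state determine a payoff and the law of the next state, and
payoffs are discounted over an infinite horizon. A \textbf{recursive Stackelberg
equilibrium (recSE)} is a pair of stationary policies that solves the one-shot game
at every state, when the future is valued according to that same pair.

Goktas, Zhao, and Greenwald~\cite{GZG} introduced this solution concept. Their main
result \cite[Theorem~2.4]{GZG} states that all recSE have the same value function,
and that it is the limit of value iteration from any starting point. They conclude
from the same argument that a recSE exists. The proof has four parts: a comparison
of optimizers, which shows that the constrained min-max is non-expansive; a
contraction estimate for the Bellman operator $C$; Banach's fixed point theorem; and
an equivalence between equilibria and fixed points.

In this paper, we start instead from a formula for the value,
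\[
  v^*(s)=\inf\{w(s)\mid Cw\le w\}.
\]
A function $w$ with $Cw\le w$ is a ceiling on the outer player's loss that renews
itself: if it holds from tomorrow on, then it holds today. Two applications of
monotonicity show that the lowest ceiling solves the Bellman equation. The rest of
the theorem, and the iteration bound of \cite[Theorem~2.6]{GZG}, follow from a
one-line induction. Section~\ref{sec:main} contains the whole proof.

One qualification concerns the statement itself. We prove uniqueness of the value and
convergence under weaker hypotheses than those of \cite{GZG}. We prove existence in
the setting of \cite{GZG}, where $C$ is defined by a minimum and a maximum, both
taken to exist. The standing assumption of that paper does not imply that they do,
and under that assumption alone the existence claim is false.
Section~\ref{sec:attain}, which the main proof does not use, gives counterexamples
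and sufficient conditions.

\paragraph{Related Work}
The contraction method for discounted games goes back to Shapley~\cite{Shapley}. Its
shortest form known to us is that of Blackwell~\cite{Blackwell} and
Denardo~\cite{Denardo}; Light~\cite{Light} gives a recent account. There, inequality
\eqref{eq:key} below is turned into a contraction estimate, Banach's theorem supplies
a fixed point, and a greedy policy is checked against its own evaluation operator. We
borrow the first and last of these steps. Minimax control on general state spaces is
treated by Gonz\'alez-Trejo, Hern\'andez-Lerma, and Hoyos-Reyes~\cite{GHH} and by
Ja\'skiewicz and Nowak~\cite{JN}.

The infimum construction is due to Knaster and Tarski~\cite{Knaster,Tarski}, and it
has been used in dynamic programming before. Kamihigashi~\cite{Kami} applies their
theorem to deterministic problems. Etessami et al.~\cite{EPRY} reduce approximating
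the value of a finite Shapley game to finding a Tarski fixed point. Closest to our
argument is the work of Sargent and Stachurski~\cite{SS}, who derive optimality from
order completeness when the Bellman operator is a supremum of policy operators, each
assumed to have a unique fixed point. None of these tools is ours. Our contribution is
to combine them into a direct proof for Stackelberg games and to identify exactly when
the existence claim holds.

For one-shot games, Goktas and Greenwald~\cite{GG} point out that continuous
constraints need not yield a continuous feasible correspondence, and that this matters
for existence. Goktas, Prakash, and Greenwald~\cite{GPG} quote the existence result of
\cite{GZG} with continuity of the correspondence added. Example~\ref{ex:trans} shows
that a condition on the transitions is needed as well.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
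Inequalities between functions or vectors hold pointwise, a real number also stands
for the constant function with that value, and $\|\cdot\|_\infty$ is the sup norm.

\medskip
A \textbf{zero-sum stochastic Stackelberg game} $(\cS,\cX,\cY,r,g,p,\gamma)$ has a
state space $\cS$, action sets $\cX\subset\R^n$ and $\cY\subset\R^m$, a constraint
function $g:\cS\times\cX\times\cY\to\R^d$, and a discount factor $\gamma\in(0,1)$. At
state $s$, the outer player picks $x\in\cX$, and then the inner player picks $y$ in
\[
  \cY(s,x)=\{y\in\cY\mid g(s,x,y)\ge0\}.
\]
The outer player pays the inner player $r(s,x,y)$, and the next state is drawn from
$p(\cdot\mid s,x,y)$. The initial distribution plays no role. The standing assumption
of \cite{GZG} is the following, regrouped so that Section~\ref{sec:main} uses only the
first part.

\begin{assumption}\label{as:main}
1.~There is a finite $\rmax$ with $|r|\le\rmax$, and $\cX$ and all the sets $\cY(s,x)$
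are nonempty. 2.~The sets $\cX$ and $\cY$ are compact, and $r(s,\cdot,\cdot)$ and
$g(s,\cdot,\cdot)$ are continuous for each $s$.
\end{assumption}

Let $M=\rmax/(1-\gamma)$ and $\cV=[-M,M]^{\cS}$. For $v\in\cV$, put
\[
  q_v(s,x,y)=r(s,x,y)+\gamma\,\E_{S'\sim p(\cdot\mid s,x,y)}[v(S')].
\]
A \textbf{policy profile} is a map $\pi=(\pi_x,\pi_y):\cS\to\cX\times\cY$. It is
\textbf{feasible} if $\pi_y(s)\in\cY(s,\pi_x(s))$ for all $s$. Its \textbf{state-value
function} $v^\pi\in\cV$ is
$v^\pi(s)=\E^\pi[\sum_{t\ge0}\gamma^t r(S_t,\pi(S_t))\mid S_0=s]$. Splitting off the
first term of the sum shows that its action-value function is $q_{v^\pi}$, and that
\begin{equation}\label{eq:eval}
  v^\pi(s)=q_{v^\pi}(s,\pi(s)).
\end{equation}

\begin{definition}[Recursive Stackelberg Equilibrium]
A feasible profile $\pi$ is \textbf{greedy} for $v\in\cV$ if, at every state $s$,
\begin{equation}\label{eq:greedy}
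  \sup_{y\in\cY(s,\pi_x(s))}q_v(s,\pi_x(s),y)
  \;\le\; q_v(s,\pi(s))
  \;\le\; \inf_{x\in\cX}\,\sup_{y\in\cY(s,x)}q_v(s,x,y).
\end{equation}
It is a \textbf{recSE} if it is greedy for its own value function $v^\pi$.
\end{definition}

This is \cite[Definition~1.2]{GZG}, with feasibility made explicit and with $\inf$ and
$\sup$ written for $\min$ and $\max$. The last term of \eqref{eq:greedy} never exceeds
the first, so for a greedy profile all three terms are equal.

\paragraph{Mathematical Preliminaries}
Beyond \eqref{eq:eval}, we use two facts about expectations: $\E[c]=c$ for a constant
$c$, and $v\le w+c$ implies $\E[v]\le\E[w]+c$. In \cite{GZG}, every $v\in\cV$ has an
expectation and every map from states to actions is a policy, as is the case when
$\cS$ is countable. The reader may keep this convention throughout
Section~\ref{sec:main}.\footnote{For a general measurable space $\cS$, take $r,g,p$
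jointly measurable, admit only measurable policies, and read $\E[v]$ as the outer
integral $\inf\{\E[h]\mid h\ge v,\ h\text{ bounded and measurable}\}$, as Bertsekas
and Shreve~\cite{BS} do. This is the usual expectation when $v$ is measurable. Both
facts persist, since $v\le w+c$ and $w\le h$ give $v\le h+c$. The proofs in
Section~\ref{sec:main} are unchanged.\label{fn:meas}}

\section{Properties of Recursive Stackelberg Equilibrium}\label{sec:main}

Define the \textbf{Bellman operator} $C$, and the \textbf{evaluation operator} $C_\pi$
of a profile $\pi$, by
\[
  (Cv)(s)=\inf_{x\in\cX}\,\sup_{y\in\cY(s,x)}q_v(s,x,y),
  \qquad
  (C_\pi v)(s)=q_v(s,\pi(s)).
\]
The operator $C$ agrees with that of \cite{GZG} wherever the latter is defined. Both
$C$ and $C_\pi$ map $\cV$ into itself, because $|q_v|\le\rmax+\gamma M=M$. If
$v\le w+c$, then $q_v\le q_w+\gamma c$, and this inequality survives taking suprema
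and infima. So $T=C$ and $T=C_\pi$ both satisfy
\begin{equation}\label{eq:key}
  v\le w+c\quad\Longrightarrow\quad Tv\le Tw+\gamma c
  \qquad(v,w\in\cV,\ c\ge0).
\end{equation}
The case $c=0$ says that $T$ is monotone.

\begin{lemma}\label{lem:main}
Let $T:\cV\to\cV$ satisfy \eqref{eq:key}. Then
$u(s)=\inf\{w(s)\mid w\in\cV,\ Tw\le w\}$ is the only fixed point of $T$, and
$\|T^tv-u\|_\infty\le\gamma^t\|v-u\|_\infty$ for all $v\in\cV$ and $t\ge0$.
\end{lemma}

\begin{proof}
The constant $w=M$ takes part in the infimum, so $u\in\cV$. Whenever $Tw\le w$, we
have $u\le w$, and hence $Tu\le Tw\le w$. Taking the infimum over $w$ gives $Tu\le u$.
Then $T(Tu)\le Tu$, so $Tu$ itself takes part in the infimum, and $u\le Tu$. Thus
$Tu=u$.

Let $c=\|v-u\|_\infty$. Applying \eqref{eq:key} $t$ times to $v\le u+c$ and to
$u\le v+c$ gives $|T^tv-u|\le\gamma^tc$. If $Tv=v$, this forces $v=u$.
\end{proof}

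Let $v^*$ be the function that the lemma constructs for $T=C$.

\begin{theorem}\label{thm:main}
Under part 1 of Assumption~\ref{as:main}, the following hold.
\begin{enumerate}
\item A profile $\pi$ is a recSE if and only if it is greedy for $v^*$. Every recSE
has the value function $v^\pi=v^*$.
\item From any $v^{(0)}\in\cV$, value iteration $v^{(t+1)}=Cv^{(t)}$ converges to
$v^*$, with $\|v^{(t)}-v^*\|_\infty\le\gamma^t\|v^{(0)}-v^*\|_\infty$.
\item Suppose, as in \cite{GZG}, that all maps from states to actions are policies and
that the extrema defining $C$ are attained (attainment at $v^*$ suffices). Then a recSE
exists.
\end{enumerate}
\end{theorem}

\begin{proof}
1.~By Lemma~\ref{lem:main} and \eqref{eq:eval}, the only fixed point of $C$ is $v^*$,
and the only fixed point of $C_\pi$ is $v^\pi$. Let $v$ be either of these two
functions, and suppose that $\pi$ is greedy for $v$. Then $Cv=C_\pi v$ by
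\eqref{eq:greedy}. So $v$, being fixed by one of the operators, is fixed by both.
Hence $v^\pi=v=v^*$, and $\pi$ is greedy for both functions.

2.~This is Lemma~\ref{lem:main} with $T=C$.

3.~At each $s$, let $\pi_x(s)$ attain the minimum in $(Cv^*)(s)$, and let $\pi_y(s)$
attain the maximum that follows $\pi_x(s)$. This profile is greedy for $v^*$, so it is
a recSE by part 1.
\end{proof}

\begin{remark}
Compared with the Blackwell--Denardo route, the first paragraph of the proof of
Lemma~\ref{lem:main} replaces the whole existence half of Banach's theorem. We do not
sum a geometric series to show that the iterates are Cauchy, prove that $\cV$ is
complete in the sup norm, or pass $C$ through a limit. Compared with \cite{GZG}, we
also dispense with the comparison of optimizers in their Lemma~2.2. Optimizers are
chosen only once, in part 3.
\end{remark}

\begin{remark}
Part 1 takes the place of \cite[Theorem~2.1]{GZG}, according to which $\pi$ is a recSE
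if and only if $Cv^\pi=v^\pi$. That condition is necessary but not sufficient. Take one
state, $\cX=\cY=[0,1]$, $g=0$, and $r=x+y$, so that $Cv=1+\gamma v$. The profile
$(x,y)=(1,0)$ has value $1/(1-\gamma)=v^*$, yet $y=0$ is not a best response.
\end{remark}

We also recover \cite[Theorem~2.6]{GZG}.

\begin{corollary}[Convergence of Value Iteration]
Let $\varepsilon>0$ and $v^{(0)}=0$. If
$k\ge\frac1{1-\gamma}\log\frac{\rmax}{\varepsilon(1-\gamma)}$, then
$\|v^{(k)}-v^*\|_\infty\le\varepsilon$.
\end{corollary}

\begin{proof}
By part 2 of Theorem~\ref{thm:main}, the error is at most
$\gamma^kM\le e^{-(1-\gamma)k}M\le\varepsilon$.
\end{proof}

\section{Attainment Conditions for Recursive Stackelberg Equilibrium}
\label{sec:attain}

By Theorem~\ref{thm:main}, a recSE exists exactly when some profile is greedy for
$v^*$. The next two games satisfy all of Assumption~\ref{as:main} and have no such
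profile. Hence no proof can remove the attainment premise from part 3.

\begin{example}[Constraints]\label{ex:constr}
Take one state, $\cX=\cY=[0,1]$, $r=x+y$, and $g=-xy$. If $x>0$, only $y=0$ is
feasible, and the outer player pays $x$. If $x=0$, the best response is $y=1$, and the
outer player pays $1$. The infimum $0$ is not attained. The continuation value only
adds a constant, so there is no recSE.
\end{example}

\begin{example}[Transitions]\label{ex:trans}
Take $\cS=\{0,1\}$, $\cX=[0,1]$, $\cY=\{0\}$, and $g=0$. State $1$ is absorbing, with
payoff $1$. At state $0$ the payoff is $x$, and play stays at $0$ if $x>0$ and moves
to $1$ if $x=0$. The function with values $0$ at state $0$ and $1/(1-\gamma)$ at state
$1$ is fixed by $C$, so it is $v^*$. Now $q_{v^*}(0,x,0)$ equals $x$ for $x>0$ and
$\gamma/(1-\gamma)$ for $x=0$. Again the infimum is not attained, and there is no recSE.
\end{example}

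Excluding these two kinds of jump restores existence, with measurable policies, on
general state spaces. Recall that a correspondence $K$ between metric spaces is
\textbf{lower hemicontinuous} if, whenever $a_j\to a$ and $z\in K(a)$, there are
$z_j\in K(a_j)$ with $z_j\to z$. Conditions of the following kind are standard in
minimax control \cite{GHH,JN}. Appendix~\ref{app} gives a self-contained proof.

\begin{theorem}\label{thm:attain}
Let $\cS$ be a measurable space, with the conventions of footnote~\ref{fn:meas}. Under
Assumption~\ref{as:main}, a recSE exists in each of the following cases.
\begin{enumerate}
\item[(a)] For each $s$, the correspondence $\cY(s,\cdot)$ is lower hemicontinuous, and
$p(A\mid s,\cdot,\cdot)$ is continuous for every measurable $A\subset\cS$.
\item[(b)] $\cS$ is a metric space with its Borel sets, $\cY(\cdot,\cdot)$ is lower
hemicontinuous, $r$ and $g$ are jointly continuous, and $p(\cdot\mid s,x,y)$ is weakly
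continuous in $(s,x,y)$.
\end{enumerate}
\end{theorem}

\section{Conclusion}

The value of a zero-sum stochastic Stackelberg game is the least function in $\cV$ that
the Bellman operator does not increase, and the recSE are the profiles that are greedy
for it. These facts and the convergence of value iteration all come from
inequality~\eqref{eq:key}. Continuity and compactness serve only to supply optimal
actions in the one-shot games. We have not revisited the first-order conditions or the
Fisher market application in \cite{GZG}. Any application of the existence result should
include a check of attainment.

\appendix

\section{Omitted Results and Proofs for Section~\ref{sec:attain}}\label{app}

The two lemmas below are special cases of Berge's maximum theorem~\cite{Berge} and of
the measurable maximum theorem~\cite[Chapter~18]{AB}. Selecting one coordinate at a time
is Filippov's device~\cite{Filippov}. In both lemmas, $K$ is a compact subset of a
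Euclidean space, $\Omega$ is a parameter space, $f:\Omega\times K\to\R$, and $h$ is a
vector-valued function on $\Omega\times K$. We assume that every set
$K(a)=\{z\in K\mid h(a,z)\ge0\}$ is nonempty, and we write
$f^*(a)=\max_{z\in K(a)}f(a,z)$.

\begin{lemma}\label{lem:cont}
If $\Omega$ is a metric space, $f$ and $h$ are continuous, and $K(\cdot)$ is lower
hemicontinuous, then $f^*$ is continuous.
\end{lemma}

\begin{proof}
Let $a_j\to a$. Approximating a maximizer at $a$ by points of $K(a_j)$ gives
$\liminf f^*(a_j)\ge f^*(a)$. Next, pass to a subsequence along which $f^*(a_j)$ tends
to its upper limit and maximizers $z_j\in K(a_j)$ converge to some $z$. Then
$h(a,z)\ge0$, so that upper limit equals $f(a,z)\le f^*(a)$.
\end{proof}

\begin{lemma}\label{lem:meas}
If $\Omega$ is a measurable space, and $f$ and $h$ are measurable in $a$ and continuous
in $z$, then $f^*$ is measurable, and a maximizer can be chosen measurably in $a$.
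\end{lemma}

\begin{proof}
Put $\delta=\sum_i\max\{0,-h_i\}$ and $f_j(a)=\max_{z\in K}\,[f(a,z)-j\delta(a,z)]$.
Each $f_j$ is measurable, because the maximum equals the supremum over a countable dense
subset of $K$. Also $f_j\ge f_{j+1}\ge f^*$. Fix $a$, and let $z_j$ attain $f_j(a)$.
Then $j\delta(a,z_j)\le f(a,z_j)-f^*(a)$ is bounded in $j$, so any cluster point $z$ of
$(z_j)$ lies in $K(a)$. Since $f_j(a)\le f(a,z_j)$, we get
$\lim_jf_j(a)\le f(a,z)\le f^*(a)$. Hence $f^*=\lim_jf_j$ is measurable.

Now append the constraint $f-f^*\ge0$ to $h$. The hypotheses still hold, and the
feasible set becomes the set of maximizers. Repeat this step with each coordinate of $z$
in turn as the objective. What remains is a single maximizer of $f(a,\cdot)$. Its
coordinates are the successive maximum values, which are measurable by the first
paragraph.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:attain}]
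Call $v\in\cV$ \emph{regular} if it is measurable, in case (a), or continuous, in case
(b). Let $v$ be regular. Then $q_v$ is jointly measurable. In case (a) it is continuous
in $(x,y)$, because $v$ is a uniform limit of simple functions. In case (b) it is
continuous in $(s,x,y)$. Put
\[
  \varphi_v(s,x)=\max_{y\in\cY(s,x)}q_v(s,x,y).
\]
By Lemma~\ref{lem:meas}, $\varphi_v$ is measurable in $s$. By Lemma~\ref{lem:cont}, it
is continuous in $x$ in case (a), and in $(s,x)$ in case (b). Now take $f=-\varphi_v$,
$K=\cX$, and $h=0$. Lemma~\ref{lem:meas} in case (a), or Lemma~\ref{lem:cont} in case
(b), shows that $Cv=\min_x\varphi_v(\cdot,x)$ is regular.

Thus all the iterates $C^t0$ are regular, and so is their uniform limit $v^*$.
Lemma~\ref{lem:meas} gives a measurable $\pi_x$ such that $\pi_x(s)$ minimizes
$\varphi_{v^*}(s,\cdot)$. Applied to the objective $q_{v^*}(s,\pi_x(s),y)$ and the
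constraint $g(s,\pi_x(s),y)\ge0$, it then gives a measurable maximizer $\pi_y$. The
profile $(\pi_x,\pi_y)$ is greedy for $v^*$, so it is a recSE by
Theorem~\ref{thm:main}.
\end{proof}

\end{document}
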